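# Worst-Case and Generic Size of Lifts for Convex Invariant Multi-Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stable discrete time linear switching systems in $\mathbb R^n$, $n\ge2$, whose switching is constrained by a strongly connected graph and whose disturbance sets are convex compact neighbourhoods of the origin. The minimal invariant multi-set is in general not convex, but it can be approximated within $\epsilon$ by a convex invariant multi-set of a lifted graph. We ask how many nodes the lift needs. First, we show that the worst-case exponent of $1/\epsilon$, for the best possible lift, is exactly $h/\log(1/\check\rho)$, where $h$ is the entropy of the switching language and $\check\rho$ is the constrained joint spectral radius. Second, we show that this is not the typical growth. For every $s>(n-1)/2$, a pruned path-dependent lift has $O(\epsilon^{-s})$ nodes on an open and dense set of systems, with the Hausdorff topology on the disturbance sets. For lifts that store a variable-length window of recent modes, the threshold $(n-1)/2$ cannot be lowered, already under arbitrary switching between two modes.

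## 1 Introduction

The minimal invariant set of a disturbed linear system describes where its trajectories eventually lie, and it is a basic object of safety analysis [1], [2]. When the admissible switching sequences are generated by a graph, its role is taken by the minimal invariant *multi-set* of Athanasopoulos, Smpoukis and Jungers [3], which has one member for each node. These members are usually not convex, and their convex hulls may be conservative.

A remedy was proposed in [3, Section 7.2] and [4]. One passes to the Path-Dependent Lift [5], whose nodes remember the last $P$ transitions, attaches a convex set to each lifted node, and takes the union. In the example treated in [3], two nodes already recover the non-convex set. In general, however, the lift grows exponentially with $P$. This raises the question studied here: *how many nodes does a lift need before its convex invariant multi-set is accurate within $\epsilon$?*

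Related work concerns mostly stability certificates. Path-complete graphs were introduced in [6] and interpreted as memory in [7]. Local refinements that avoid building the whole lift appear in [8], [9], where the savings are demonstrated numerically. For the minimal invariant multi-set, we know of no earlier lower bound on the size of a lift, and of no upper bound that improves on counting all words of the required length. Our contributions, summarized in Table 1, are the following.

- We define a *Pruned Lift*, which extends a remembered word only while convexification is too costly. Under arbitrary switching, it is the smallest lift that stores a variable-length window of modes and has the required accuracy.
- We determine the worst-case exponent for every constraint graph and every decay rate. The lower bound holds for *all* lifts. Under arbitrary switching, it holds although the set to be approximated is a union of only $N$ convex sets, $N$ being the number of modes.
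- Our main result is that, generically, the exponent is at most $(n-1)/2$, whatever the graph, the number of modes and the decay rate. This threshold is sharp for the Pruned Lift.

| Systems | Exponent of $1/\epsilon$ | Upper bound | Lower bound |
|---|---|---|---|
| Worst case | $h/\log(1/\check\rho)$ | Theorem 1(i) | Theorem 1(ii): all lifts, all graphs |
| An open and dense set | any $s>(n-1)/2$ | Theorem 2 | Theorem 3: tree lifts, two modes |

*Table 1. Number of nodes for accuracy $\epsilon$.*

**Outline:** Section 2 fixes the setting and Section 3 introduces the Pruned Lift. Sections 4 and 5 treat the worst case and the generic case, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, $\mathbb B(r)$ is the closed ball of radius $r$ around the origin, and $\oplus$ is the Minkowski sum. A C-set is a convex compact set with the origin in its interior. The support function of a compact set is $H(\mathcal X,p)=\max_{x\in\mathcal X}\langle p,x\rangle$, and the maximizers form the *face* of $\mathcal X$ in direction $p$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the accuracy $\epsilon$ or the word length $P$.

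### 2.1 System and Assumptions

Let $n\ge2$, and let $\mathcal G(\mathcal V,\mathcal E)$ be a finite directed graph whose edges $(i,j,\sigma)$ carry labels $\sigma\in\{1,\dots,N\}$. We study
$$x(t+1)=A_{\sigma(t)}x(t)+w(t),\qquad w(t)\in\mathcal W_{\sigma(t)},\qquad (z(t),z(t+1),\sigma(t))\in\mathcal E .$$
*Arbitrary switching* is the case of one node with $N$ loops.

**Assumption 1.** The sets $\mathcal W_\sigma$ are C-sets.

**Assumption 2.** The constrained joint spectral radius satisfies $\check\rho<1$.

**Assumption 3.** The graph is strongly connected and has at least one edge.

These assumptions hold throughout. For fixed $\mathcal G$ and $n$, let $\Sigma$ be the space of systems $(A_\sigma,\mathcal W_\sigma)_{\sigma\le N}$ satisfying them, with the Hausdorff metric on the disturbance sets.

A word $\pi=\sigma_1\cdots\sigma_P$ is written *with the most recent mode first*, and $\pi|k$ is its prefix of length $k$. We write $i\xrightarrow{\pi}j$, and call $\pi$ admissible, if a walk from $i$ to $j$ has labels $\sigma_P,\dots,\sigma_1$. We set
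$$A_\pi=A_{\sigma_1}\cdots A_{\sigma_P},\qquad \mathcal F_\pi=\bigoplus_{k=1}^{P}A_{\pi|k-1}\mathcal W_{\sigma_k},\qquad \mathcal R(\pi,\mathcal X)=A_\pi\mathcal X\oplus\mathcal F_\pi .$$
Thus $\mathcal R(\pi\pi',\mathcal X)=\mathcal R(\pi,\mathcal R(\pi',\mathcal X))$. The number $\check\rho$ is the infimum of the $\rho$ for which some $\Gamma\ge1$ satisfies
$$\|A_\pi\|\le\Gamma\rho^{|\pi|}\quad\text{for all admissible }\pi. \tag{1}$$
A pair $(\Gamma,\rho)$ with $\rho<1$ can be chosen locally uniformly on $\Sigma$. If $\ell_P$ is the number of admissible words of length $P$, the *entropy* is $h=\lim\frac1P\log\ell_P=\inf\frac1P\log\ell_P$.

### 2.2 Invariant multi-sets and lifts

A multi-set $\{\mathcal X^j\}$ is *invariant* if $\mathcal R(\sigma,\mathcal X^i)\subseteq\mathcal X^j$ for every edge $(i,j,\sigma)$. A *past* of $j$ is an infinite word $\omega=\sigma_1\sigma_2\cdots$ read backwards along a walk ending at $j$. The set $\mathcal F_\omega$ is defined by the corresponding infinite sum. The minimal compact invariant multi-set [3, Theorem 1] and its convex hull are
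$$\mathcal S^j=\bigcup_{\omega\text{ past of }j}\mathcal F_\omega,\qquad \mathcal C^j=\operatorname{conv}\mathcal S^j .$$
We fix $r_0,R_0>0$ with $\mathbb B(r_0)\subseteq\mathcal W_\sigma$ and $\mathcal S^j\subseteq\mathbb B(R_0)$ for all $\sigma,j$.

**Definition 1 (Lift).** A *lift* is a finite labelled directed graph with a map $q\mapsto\bar q$ from its nodes to $\mathcal V$, such that edges map to edges with the same label and every finite walk of $\mathcal G$ is the image of a walk. It is *$\epsilon$-tight* if it has an invariant multi-set of nonempty compact convex sets $\mathcal K^q\subseteq(1+\epsilon)\mathcal S^{\bar q}$. The least number of nodes of an $\epsilon$-tight lift is $M(\epsilon)$.

**Fact 1.**

(i) The multi-sets $\{\mathcal C^j\}$ and $\{(1+\epsilon)\mathcal S^j\}$ are invariant, and
$$\mathcal S^j\oplus\mathbb B(r_0\epsilon)\subseteq(1+\epsilon)\mathcal S^j\subseteq\mathcal S^j\oplus\mathbb B(R_0\epsilon).$$

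(ii) The sets $\mathcal S^j$ depend continuously on the system. The gauge $\Psi_j(x)=\min\{\lambda\ge0:x\in\lambda\mathcal S^j\}$ is jointly continuous in $x$ and the system, and $\operatorname{int}\mathcal S^j=\{\Psi_j<1\}$.

(iii) In Definition 1, for every past $\omega$ of $j$ there is a node $q$ with $\bar q=j$ and $\mathcal F_\omega\subseteq\mathcal K^q$.

Consequently, $\bigcup_{\bar q=j}\mathcal K^q$ is an outer $R_0\epsilon$-approximation of $\mathcal S^j$.

## 3 The Pruned Lift

The words after which convexification is still too costly form the set
$$\mathcal T_\epsilon=\{\pi:\ \mathcal R(\pi,\mathcal C^i)\not\subseteq(1+\epsilon)\mathcal S^j\ \text{ for some } i\xrightarrow{\pi}j\}.$$
A *context* is a word outside $\mathcal T_\epsilon$ all of whose proper prefixes are in $\mathcal T_\epsilon$. The idea of variable-length contexts goes back to Rissanen [10].

**Definition 2 (Pruned Lift).** The nodes are the triples $(i,\pi,j)$ with $\pi$ a context and $i\xrightarrow{\pi}j$. Such a node lies over $j$ and carries the set $\mathcal R(\pi,\mathcal C^i)$. An edge labelled $\sigma$ joins $(i,\pi,j)$ to $(i',\pi',j')$ if $(j,j',\sigma)\in\mathcal E$ and $\sigma\pi=\pi'\pi''$ with $i\xrightarrow{\pi''}i'$. The number of nodes is $m(\epsilon)$.

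Under arbitrary switching, we call a lift a *tree lift* if its nodes are words, every past has exactly one of them as a prefix, and every sufficiently long walk ends at the node that is a prefix of its word. The Path-Dependent Lifts and the Pruned Lift are tree lifts.

**Proposition 1.** The Pruned Lift is an $\epsilon$-tight lift, and
$$M(\epsilon)\le m(\epsilon)\le|\mathcal V|^2(1+N|\mathcal T_\epsilon|).$$
Under arbitrary switching, every $\epsilon$-tight tree lift has at least $m(\epsilon)$ nodes.

## 4 The worst case

**Theorem 1.**

(i) Every system satisfies
$$\limsup_{\epsilon\to0}\frac{\log m(\epsilon)}{\log(1/\epsilon)}\le\frac{h}{\log(1/\check\rho)},$$
where the right side is $0$ if $\check\rho=0$.

(ii) For every $\mathcal G$, $n\ge2$ and $\rho\in(0,1)$, there is a system with $A_1=\dots=A_N$, $\check\rho=\rho$ and polytopic disturbance sets such that, for small $\epsilon$,
$$M(\epsilon)\ge c\,\big(\epsilon\log(1/\epsilon)\big)^{-h/\log(1/\rho)}.$$
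Under arbitrary switching, its minimal invariant set is a union of $N$ convex sets.

Part (i) is the elementary count of words. The Path-Dependent Lift satisfies the same bound when the edges leaving each node have distinct labels. By part (ii), no other construction improves the exponent for all systems. The number of nodes is also not controlled by the number of convex pieces of the minimal invariant set.

## 5 The generic case

**Theorem 2.** For every $\mathcal G$, $n\ge2$ and $s>(n-1)/2$, there is an open and dense set $\mathcal O_s\subseteq\Sigma$ such that every system in $\mathcal O_s$ satisfies
$$M(\epsilon)\le m(\epsilon)=O(\epsilon^{-s})\qquad(\epsilon\to0).$$
The same holds within the subspace of systems with $\mathcal W_1=\dots=\mathcal W_N$.

Intersecting countably many sets $\mathcal O_s$ gives a residual set on which the exponent is at most $(n-1)/2$.

**Example 1.** The planar system in [3, Example 4] has $h=\log\frac{3+\sqrt5}{2}$ and $\check\rho\approx0.9748$. For this graph and this decay rate, the worst-case exponent is about $37.7$. The generic exponent on the same graph is at most $1/2$. We do not claim that the particular data of [3] are generic.

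### 5.1 An open condition

Suppose that the matrices are invertible. We follow states together with normal vectors, as is done by the boundary map of [11], [12] for systems without switching.

**Definition 3 (Contact).** A *contact* along $\pi=\sigma_1\cdots\sigma_P$ consists of nodes $j_k$, points $x_k\in\mathcal C^{j_k}\setminus\operatorname{int}\mathcal S^{j_k}$ and unit vectors $u_k$, $0\le k\le P$, such that for $1\le k\le P$:

- $(j_k,j_{k-1},\sigma_k)\in\mathcal E$;
- $u_k$ is a positive multiple of $A_{\sigma_k}^\top u_{k-1}$;
- $w_k:=x_{k-1}-A_{\sigma_k}x_k$ lies in the face of $\mathcal W_{\sigma_k}$ in direction $u_{k-1}$.

*Infinite contacts* along a past are defined in the same way. The shift acts on them by deleting the first step.

Let $\psi(\pi)$ be the maximum of $\|A_\pi^\top u_0\|$ over the contacts along $\pi$, or $0$ if there are none. Put
$$Z_P(s)=\sum_{|\pi|=P}\psi(\pi)^s .$$
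We define $\mathcal O_s$ as the set of systems with invertible matrices and $Z_P(s)<1$ for some $P\ge1$.

**Proposition 2.** For $s>0$, the set $\mathcal O_s$ is open, and each of its systems satisfies $|\mathcal T_\epsilon|=O(\epsilon^{-s})$.

### 5.2 Density

We will approximate each disturbance set by the sum of a fine polytope and a small ball. If the resulting system is not in $\mathcal O_s$, exponentially many words compete for a single boundary point. Almost every perturbation of the vertices rules this out.

The first lemma supplies the competing words.

**Lemma 1.** Suppose that the matrices are invertible, $s>0$, and $Z_P(s)\ge1$ for all $P$. Let $\mathcal N$ be a Borel set of infinite contacts that every shift orbit visits finitely often. There is $\chi\ge\log(1/\rho)$ with the following property. For each $\delta>0$ there is $\kappa$ such that, for all large $P$, at least $e^{(s\chi-\delta)P}$ infinite contacts have distinct words $\omega|P$, have orbits avoiding $\mathcal N$, and each admit a vector $a$ with
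$$\langle u_0,a\rangle=1,\qquad\|A_{\omega|k}^{-1}a\|\le\kappa e^{(\chi+\delta)k}\quad(k\ge0). \tag{2}$$

**Lemma 2.** Almost every tuple of matrices is invertible and has the following properties.

(G1) For all $L$ and nonzero $\xi,\xi'$, at most $(n-1)(L+1)$ words $\pi$ of length $L$ satisfy $A_\pi^\top\xi\in\mathbb R\xi'$.

(G2) For every word $\pi$ and $0\le k_1<\dots<k_n\le|\pi|$, the polynomial $e\mapsto\det[A_{\pi|k_1}e,\dots,A_{\pi|k_n}e]$ is not identically zero.

Next consider polytopes $\mathcal Q_\sigma=\operatorname{conv}\{v_b:b\in\mathcal I_\sigma\}$, where the finite index sets are either pairwise disjoint or all equal. Call them *$\alpha$-fine* if the outer unit normals at any one point form a set of diameter at most $\alpha$.

A *selection* is a past $\omega$ together with a unit vector $u$ such that, for each $k\ge1$, a unique index $b_k\in\mathcal I_{\sigma_k}$ maximizes $\langle A_{\omega|k-1}^\top u,v_b\rangle$. Its *$L$-block* is $(\sigma_k,b_k)_{k\le L}$. Its *sensitivity* is the vector
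$$g=(g_b)_b,\qquad g_b=\sum_{k:\,b_k=b}A_{\omega|k-1}^\top u .$$

**Lemma 3.** Fix invertible matrices satisfying (1) and (G1), and an integer $d\ge1$. There is a polynomial $\Pi$ such that, for each $L\ge1$, there are $\alpha,\theta>0$ with the following property. For any $\alpha$-fine polytopes, every family of selections with more than $\Pi(L)$ distinct $L$-blocks contains $d+1$ members whose sensitivities span a simplex of $d$-volume at least $\theta$.

It is essential that $\Pi$ does not depend on the number of vertices. The last lemma says that near-ties with independent sensitivities are rare.

**Lemma 4.** Let $\mathcal H$ be a nonempty family of $C^2$ functions on a cube $\mathcal D\subset\mathbb R^D$, with values, gradients and Hessians bounded by $\Lambda$. Call $v\in\mathcal D$ *$(\eta,\theta)$-degenerate* if there are $f_0,\dots,f_d\in\mathcal H$ with $f_i(v)\ge\sup_{f\in\mathcal H}f(v)-\eta$ whose gradients at $v$ span a simplex of $d$-volume at least $\theta>0$. For $0<\eta\le1$, the degenerate points have outer measure at most $C\eta^{d/2}$, where $C$ depends only on $\mathcal D,\Lambda,\theta,d$.

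Lemma 4 is a quantitative form of the known dimension bound for the singular sets of convex functions [13]. Breaking ties by perturbation is an idea we take from [14], [15], [16]. The exponent $(n-1)/2$ enters through a covering of position–normal pairs, as in the approximation of convex bodies [17], [18].

**Proposition 3.** For $s>(n-1)/2$, the set $\mathcal O_s$ is dense in $\Sigma$. Its intersection with the subspace $\mathcal W_1=\dots=\mathcal W_N$ is dense in that subspace.

Theorem 2 follows from Propositions 1–3.

### 5.3 The threshold

**Theorem 3.** Consider arbitrary switching with $N=2$, and let $0<s<(n-1)/2$. There is a nonempty open set $\mathcal U\subseteq\Sigma$ with a dense subset on which $m(\epsilon)\ge\epsilon^{-s}$ for all small $\epsilon$. Hence, for tree lifts, no exponent below $(n-1)/2$ is valid on an open and dense set.

**Remark 1.** The constant in Theorem 2 depends on the system and is not estimated. Genericity is topological, and we make no statement about families of polytopes with a fixed number of vertices. The results count nodes, not the cost of computing the sets attached to them.

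## 6 Conclusions

The memory needed to approximate the minimal invariant multi-set by convex sets is governed, in the worst case, by the ratio of the switching entropy to the decay rate. For generic systems, pruning the Path-Dependent Lift gives an exponent bounded in terms of the dimension alone. Theorem 3 concerns tree lifts only. Whether general lifts can generically go below $(n-1)/2$ remains open.

## A Proofs

### A.1 Proof of Fact 1

The pasts of $j$ form a compact set, and by (1) the C-set $\mathcal F_\omega$ depends continuously on $\omega$ and the system. The gauge $\Psi_j$ is the minimum of the gauges of these C-sets, which gives (ii).

Invariance passes to convex hulls because $\mathcal W_\sigma$ is convex, and to dilates because $\mathcal W_\sigma\subseteq(1+\epsilon)\mathcal W_\sigma$. The inclusions in (i) hold for each $\mathcal F_\omega$, hence for the union.

For (iii), lift a walk ending at $j$ with word $\omega|P$, for each $P$. Infinitely many of these lifts end at one node $q$. For those $P$ we have $\mathcal R(\omega|P,\{y_P\})\subseteq\mathcal K^q$ with $y_P$ bounded. Let $P\to\infty$. $\blacksquare$

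### A.2 Proof of Proposition 1 and Theorem 1(i)

If $i\xrightarrow{\pi}j$, then $\mathcal R(\pi,\mathcal C^i)\subseteq\mathcal S^j\oplus\mathbb B(\Gamma\rho^{|\pi|}R_0)$. So every word of $\mathcal T_\epsilon$ is admissible and satisfies
$$\Gamma R_0\rho^{|\pi|}>r_0\epsilon. \tag{3}$$

A word containing a factor $\pi\notin\mathcal T_\epsilon$ is also outside $\mathcal T_\epsilon$. Indeed, if $i\xrightarrow{\pi''}i'\xrightarrow{\pi}j'\xrightarrow{\pi'}j$, Fact 1(i) gives
$$\mathcal R(\pi'\pi\pi'',\mathcal C^i)\subseteq\mathcal R(\pi'\pi,\mathcal C^{i'})\subseteq\mathcal R(\pi',(1+\epsilon)\mathcal S^{j'})\subseteq(1+\epsilon)\mathcal S^j .$$

By (3), every past begins with a context, so there is a node over each $j$. Given a node $(i,\pi,j)$ and an edge $(j,j',\sigma)$, the word $\sigma\pi$ is outside $\mathcal T_\epsilon$. Therefore $\sigma\pi=\pi'\pi''$ with $\pi'$ a context. Splitting a corresponding walk produces an outgoing edge over $(j,j',\sigma)$. Hence every walk lifts.

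Invariance follows from $\mathcal R(\pi'\pi'',\mathcal C^i)\subseteq\mathcal R(\pi',\mathcal C^{i'})$, and tightness from the definition of a context. There are at most $1+N|\mathcal T_\epsilon|$ contexts. Together with (3), for $\rho$ decreasing to $\check\rho$, this also proves Theorem 1(i).

In an $\epsilon$-tight tree lift, the proof of Fact 1(iii) gives $\mathcal K^\pi\supseteq\mathcal R(\pi,\mathcal S)$. By convexity, $\pi\notin\mathcal T_\epsilon$ for every node $\pi$. Extend a context to a past. The node that is a prefix of this past cannot be a proper prefix of the context, so it extends the context. No word extends two different contexts, so there are at least $m(\epsilon)$ nodes. $\blacksquare$

### A.3 Proof of Theorem 1(ii)

It suffices to treat $n=2$. Further coordinates can be given the dynamics $\rho I$ and a fixed cube as disturbance set. Choose distinct $a_\sigma\in(-1,1)$ and put
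$$A=\rho\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad q_\sigma=\Big(a_\sigma,\,1+\frac{1-a_\sigma^2}{8}\Big),\qquad\mathcal W_\sigma=\operatorname{conv}\big([-1,1]^2\cup\{q_\sigma\}\big).$$
Then $A^\top(\xi,1)=\rho(\xi+1,1)$. Call a direction *special* if it is a positive multiple of $(\xi,1)$ with $|\xi|\le1/4$. In every other direction, the face of $\mathcal W_\sigma$ is that of the square.

Let $\mathcal H_\sigma$ be the closed region below the concave function on $\mathbb R$ with two affine pieces passing through $(-1,1)$, $q_\sigma$ and $(1,1)$, with its break at $q_\sigma$. Its slopes are at most $1/4$ in modulus. Hence
$$\mathcal W_\sigma\oplus\mathcal L\subseteq\mathcal H_\sigma,\qquad\mathcal L:=\{x:\langle(\xi,1),x\rangle\le0\text{ for all }|\xi|\le1/2\}.$$
By strict concavity of the parabola, $q_\sigma\notin\mathcal H_\tau$ for $\tau\ne\sigma$. For $\sigma'\ne\sigma$, the segment from $q_\sigma$ to $q_{\sigma'}$ leaves $\mathcal H_\sigma$ at once. It therefore contains a point $y_{\sigma\sigma'}$ outside $\bigcup_\tau\mathcal H_\tau$. Let $c_0>0$ be a lower bound on the distances of these points from that union.

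Suppose that a convex set $\mathcal K^q$ contains $\mathcal F_\omega$ and $\mathcal F_{\omega'}$, where the pasts have letters $\sigma\ne\sigma'$ in position $k\le P$. Put $w_l=(\operatorname{sign}(l-k),1)$ for $l\ne k$, and $x^\circ=\sum_{l\ne k}A^{l-1}w_l$. Then
$$x:=x^\circ+A^{k-1}y_{\sigma\sigma'}\in\mathcal K^q .$$

Take any $x'=\sum_lA^{l-1}w'_l\in\mathcal S^{\bar q}$. For $l\ne k$ and $|\xi|\le1/2$, the point $w_l$ maximizes $(\xi+l-k,1)$ over every disturbance set. So $A^{l-k}(w'_l-w_l)\in\mathcal L$, and $A^{1-k}(x'-x^\circ)\in\bigcup_\tau\mathcal H_\tau$. It follows that
$$\|x-x'\|\ge c_0/\|A^{1-k}\|\ge c_0\rho^P/P .$$
If $R_0\epsilon<c_0\rho^P/P$, this contradicts tightness. Fact 1(iii) then gives $M(\epsilon)\ge\ell_P\ge e^{hP}$. The largest such $P$ satisfies $\rho^P\le C\epsilon\log(1/\epsilon)$, which proves the bound.

Finally, for $p\neq0$, at most one of the directions $(A^\top)^{k-1}p$ is special. Faces add under Minkowski sums, so each face of $\mathcal F_\omega$ is a face of some $\mathcal F_{\sigma\sigma\cdots}$. All these sets are C-sets. Under arbitrary switching we conclude that $\mathcal S=\bigcup_\sigma\mathcal F_{\sigma\sigma\cdots}$. $\blacksquare$

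### A.4 Proof of Proposition 2

By Fact 1(ii), a limit of contacts of converging systems is a contact of the limit system. Thus $\psi(\pi)$ is upper semicontinuous and $\mathcal O_s$ is open. Splitting a contact gives $\psi(\pi\pi')\le\psi(\pi)\psi(\pi')$. Hence $\sum_PZ_P(s)<\infty$ on $\mathcal O_s$, and it suffices to prove
$$\psi(\pi)\ge r_0\epsilon/R_0\quad\text{for every nonempty }\pi\in\mathcal T_\epsilon. \tag{4}$$

Choose $i\xrightarrow{\pi}j$ and $y\in\mathcal R(\pi,\mathcal C^i)$ with $\lambda=\Psi_j(y)>1+\epsilon$, and let $x_0=y/\lambda$. Consider the C-sets $\mathcal X_\tau=\mathcal R(\pi,\tau\mathcal C^i)$, $0\le\tau\le1$. The point $x_0$ is interior to $\mathcal X_1$ and not interior to $\mathcal X_0\subseteq\mathcal S^j$. So it lies on the boundary of some $\mathcal X_\tau$. Let $u_0$ be an outer unit normal there.

Write $x_0=A_\pi x_P+\sum_kA_{\pi|k-1}w_k$ with $x_P\in\tau\mathcal C^i$. Each $w_k$ lies in the face required by Definition 3. The intermediate states belong to $\mathcal C^{j_k}$ by invariance. None is interior to $\mathcal S^{j_k}$, since invertibility would then make $x_0$ interior to $\mathcal S^j$. We have thus found a contact, and
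$$r_0\epsilon\le(\lambda-1)\langle u_0,x_0\rangle\le H(\mathcal X_1,u_0)-H(\mathcal X_\tau,u_0)\le R_0\|A_\pi^\top u_0\| .$$
This is (4). $\blacksquare$

### A.5 Proof of Lemma 1

Work in the compact space of sequences $(j_k,x_k,u_k,\sigma_{k+1})_{k\ge0}$ with $\|x_k\|\le R_0$ and $\|u_k\|=1$. Let $\varphi=\log\|A_{\sigma_1}^\top u_0\|$, a continuous function.

For each word of length $P$ with $\psi(\pi)>0$, extend a maximizing contact arbitrarily and give it mass $\psi(\pi)^s/Z_P(s)$. For the resulting measure $\nu_P$, the Shannon entropy of the first $P$ labels, plus $s$ times the mean of $\log\|A_\pi^\top u_0\|$, equals $\log Z_P(s)\ge0$. Here $\log\|A_\pi^\top u_0\|$ is the sum of $\varphi$ over the first $P$ shifts.

Let $\mu$ be a weak limit point of the averages of the first $P$ shifts of $\nu_P$. It is invariant. It is carried by the infinite contacts, since the conditions in Definition 3 are closed. The label cylinders are open and closed, so Misiurewicz's argument [19, proof of Theorem 9.10] gives
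$$h(\mu)+s\int\varphi\,d\mu\ge0,$$
where $h(\mu)$ is the entropy rate of the labels. Passing to an ergodic component, we may assume that $\mu$ is ergodic. Put $\chi=-\int\varphi\,d\mu$, so that $h(\mu)\ge s\chi$.

By Birkhoff's theorem, almost every orbit satisfies $\frac1k\log\|A_{\omega|k}^\top u_0\|\to-\chi$. Thus $\chi\ge\log(1/\rho)$ by (1). The same theorem gives $\mu(\mathcal N)=0$, so almost every orbit avoids $\mathcal N$.

We use the multiplicative ergodic theorem [20, Theorem 3.4.1] in the following form. For products $B_k$ of a stationary sequence drawn from finitely many invertible matrices, with new factors on the left, $(B_k^\top B_k)^{1/2k}$ converges almost surely to a positive definite matrix. For every $u\ne0$, the quantity $\|B_ku\|^{1/k}$ tends to the largest eigenvalue of the limit on whose eigenspace $u$ has a nonzero projection.

Apply this to $A_{\omega|k}^\top$ and to $A_{\omega|k}^{-1}$. The two limit matrices are inverse to each other. The vector $u_0$ has a nonzero projection on the $e^{-\chi}$-eigenspace of the first. A multiple $a$ of this projection satisfies (2) for some $\kappa$.

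One value of $\kappa$ works on a set of positive measure. By the Shannon–McMillan–Breiman theorem, such a set meets at least $e^{(h(\mu)-\delta)P}$ label cylinders of length $P$ for all large $P$. $\blacksquare$

### A.6 Proof of Lemma 2

For (G2), let all matrices equal one diagonal matrix with distinct positive entries, and let $e=(1,\dots,1)$. This gives a nonzero generalized Vandermonde determinant. Each of the countably many conditions therefore fails only on a proper algebraic set.

For (G1), fix a set of more than $(n-1)(L+1)$ words of length $L$. Consider the complex tuples for which some nonzero complex $\xi,\xi'$ satisfy $A_\pi^\top\xi\wedge\xi'=0$ for all these words. They form an algebraic set, because projection along a projective variety is closed. A proper complex algebraic set has a null set of real points, so it suffices to find one complex tuple outside it.

Take $2N$ disjoint closed discs $D_\sigma^\pm$ on the Riemann sphere, and Möbius maps $\phi_\sigma$ sending the complement of $D_\sigma^-$ into $D_\sigma^+$. Identify $\mathbb C^n$ with the binary forms of degree $n-1$. Let $A_\sigma^\top$ be a linear substitution that moves roots by $\phi_\sigma$.

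Fix a root $\zeta_0$ of $\xi$ and put $\zeta_l=\phi_{\sigma_l}(\zeta_{l-1})$. Then $\zeta_L$ must be one of the at most $n-1$ roots of $\xi'$. Let $k\in\{0,\dots,L\}$ be maximal such that $\zeta_{l-1}\in D^-_{\sigma_l}$ for all $l\le k$. The letters $\sigma_1,\dots,\sigma_k$ are determined successively by $\zeta_0$. For $l>k$ we have $\zeta_l\in D_{\sigma_l}^+$, so the remaining letters are determined backwards by $\zeta_L$. Thus $(k,\zeta_L)$ determines the word, and there are at most $(n-1)(L+1)$ words. $\blacksquare$

### A.7 Proof of Lemma 3

Let $G=\Gamma/(1-\rho)$, and choose $\beta\in(0,1)$ with $\|A_\sigma^{-1}\|\le1/\beta$. Every sensitivity has norm at most $G$. Choose an integer $c_1\ge2$ such that, for every $L\ge1$,
$$(d+1)!\,G^{d+1}\rho^{c_1L}\le\tfrac12\beta^{L(d+1)} .$$
Given $L$, property (G1) and compactness of the sphere provide $\alpha\le1$ with the following property. For any two sets of unit vectors of diameter at most $\alpha$, at most $(n-1)(L+1)$ words $\pi$ of length $L$ are such that $A_\pi^\top$ sends a direction of the first set into the second.

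Choose members $0,1,\dots$ of the family greedily. Member $i$ must have, among its first $L+1$ indices, an index $b^i$ that is not among the first $c_1L$ indices of any earlier member. Let $\xi_i$ be the normalized vector $A_{\omega|k-1}^\top u$ at that occurrence.

*Suppose that $d+1$ members are found*, with sensitivities $g^0,\dots,g^d$. The matrix with entries $\langle g^i_{b^l},\xi_l\rangle$ has all entries bounded by $G$, and those with $i<l$ bounded by $G\rho^{c_1L}$. Its diagonal entries are at least $\beta^L$, because normals at the same vertex have positive inner products. Its determinant is therefore at least $\frac12\beta^{L(d+1)}$.

The indices $b^l$ are distinct, so this matrix lists the coordinates of the $g^i$ along orthonormal vectors. Thus the determinant is a lower bound for
$$\|g^0\wedge\dots\wedge g^d\|\le G\,\|(g^1-g^0)\wedge\dots\wedge(g^d-g^0)\|.$$
The simplex has volume at least $\theta=\beta^{L(d+1)}/(2G\,d!)$.

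*Suppose that the process stops earlier.* Then the first $L+1$ indices of all members lie in one set of at most $F=dc_1L$ indices. Given $b_1$ and $b_{L+1}$, the choice of $\alpha$ leaves at most $(n-1)(L+1)$ label words. Given the label word, the $L$-block is determined by the signs of at most $LF^2$ linear forms $u\mapsto\langle u,A_{\omega|k-1}(v_b-v_{b'})\rangle$. These have at most $(2LF^2+1)^n$ sign patterns. The number of $L$-blocks is therefore at most
$$\Pi(L)=F^2(n-1)(L+1)(2LF^2+1)^n .\qquad\blacksquare$$

### A.8 Proof of Lemma 4

Add $\frac\Lambda2\|v\|^2$ to all functions. They become convex, and degeneracy is unchanged. Let $\Phi$ be their supremum and $\Delta_v$ a gradient simplex at a degenerate point $v$. For $p\in\Delta_v$,
$$\Phi(v')\ge\Phi(v)-\eta+\langle p,v'-v\rangle .$$
Adding two such inequalities gives $\langle p-p',v-v'\rangle\ge-2\eta$ for $p'\in\Delta_{v'}$. If $\|v-v'\|\ge4\sqrt\eta$, it follows that $\|(v+p)-(v'+p')\|^2\ge12\eta$.

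Take a maximal $4\sqrt\eta$-separated set of degenerate points. The $\sqrt\eta$-neighbourhoods of the simplices $v+\Delta_v$ are disjoint and lie in a fixed bounded set. Each has volume at least $c\theta\eta^{(D-d)/2}$. So there are at most $C\eta^{-(D-d)/2}$ points, and the balls of radius $4\sqrt\eta$ around them cover the degenerate set. $\blacksquare$

### A.9 Proof of Proposition 3

**Step 1: the perturbation.** Start from any system. By Lemma 2, we may assume that its matrices are invertible and satisfy (G1) and (G2). Fix $\Gamma,\rho,\beta,G$ as in A.7, and an arbitrarily small $r\in(0,1/9]$. Choose successively $\delta>0$ and integers $d,L$ with
$$2n\delta<\Big(s-\frac{n-1}2\Big)\log\frac1\rho,\qquad\frac{d\delta}2>\Theta:=\log N+n\log\frac1\beta+n\delta+1,\qquad|\mathcal V|\Pi(L)\le e^{\delta L}. \tag{5}$$
Let $\alpha,\theta$ be given by Lemma 3.

The set $\mathcal W_\sigma\oplus\mathbb B(r)$ has a unique outer unit normal at each boundary point. By compactness, all polytopes close enough to it are $\alpha$-fine. Choose a cube $\mathcal D$ of parameters $v=(v_b)$ on which every $\mathcal Q_\sigma$ is $\alpha$-fine and within Hausdorff distance $r$ of $\mathcal W_\sigma\oplus\mathbb B(r)$. For a common disturbance set, use a common index set.

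From now on the disturbance sets are $\mathcal Q_\sigma\oplus\mathbb B(r)$. They lie between $\mathcal W_\sigma$ and $\mathcal W_\sigma\oplus\mathbb B(3r)$, so one $R_0$ serves for all $v\in\mathcal D$. We show that almost every $v$ gives a system in $\mathcal O_s$.

**Step 2: the choice of vertices.** For each $P$, put $\eta=e^{-\delta P}$ and fix an $\eta$-net of $\mathbb B(2R_0\beta^{-P})$ with at most $C(\beta^{-P}/\eta)^n$ points. A *test* consists of a node $j$, a word $\pi$ with $1\le|\pi|\le P$, and a net point $\zeta'$. There are at most $Ce^{\Theta P}$ tests. Write
$$\mathcal Y_\pi=A_\pi^{-1}\bigoplus_{l=1}^{|\pi|}A_{\pi|l-1}\mathbb B(r).$$
To a test we associate the family of all functions
$$f(v)=-\|z(v)-y\|^2,\qquad z(v)=\sum_{l\ge1}A_{\omega|l-1}v_{b_l}+\sum_{l\ge2}A_{\omega|l-1}o_l. \tag{6}$$
Here $\omega$ is a past of $j$, $b_l\in\mathcal I_{\sigma_l}$, $o_l\in\mathbb B(r)$, and $y\in(\zeta'+\mathcal Y_\pi)\cap\mathbb B(R_0+2)$. Empty families are discarded. The first ball is omitted in (6), so
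$$z(v)+\mathbb B(r)\subseteq\mathcal S^j. \tag{7}$$

These families are defined independently of the value of $v$. Each $z$ is affine, with linear part of norm at most $G$. Thus Lemma 4 applies with a constant independent of the test and of $P$. Let $\theta'=(2r)^d\theta/2$. By (5) and the Borel–Cantelli lemma, almost every $v$ has the following property.

(P1) For all large $P$, the point $v$ is not $(\eta,\theta')$-degenerate for any test.

By (G2), almost every $v$ also has the following property.

(P2) For $b\ne b'$ and every past $\omega$, any $n$ terms of the sequence $A_{\omega|k}(v_b-v_{b'})$, $k\ge0$, are linearly independent.

Fix such a $v$, and suppose that $Z_P(s)\ge1$ for all $P$. Let $\mathcal N$ consist of the infinite contacts for which two indices of $\mathcal I_{\sigma_1}$ maximize $\langle u_0,v_b\rangle$. By (P2), each pair of indices ties at most $n-1$ times along an orbit, so Lemma 1 applies. The contacts it provides are selections, and they satisfy
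$$w_k=v_{b_k}+ru_{k-1},\qquad x_0=\sum_{k\ge1}A_{\omega|k-1}w_k .$$

**Step 3: many contacts are close together.** Let $(x,u)$ and $(x',u')$ be the pairs $(x_0,u_0)$ of two of these contacts with the same node $j_0$. By (7), the ball $x-ru+\mathbb B(r)$ lies in $\mathcal S^{j_0}$, so $x'$ is not interior to it. Hence
$$2r\langle u,x-x'\rangle\le\|x-x'\|^2. \tag{8}$$
Adding the symmetric inequality gives $r\langle u-u',x-x'\rangle\le\|x-x'\|^2$. For $\tau\in[r/8,r/4]$, therefore,
$$\|(x-\tau u)-(x'-\tau u')\|^2\ge\tfrac12\|x-x'\|^2+\tfrac{r^2}{64}\|u-u'\|^2 .$$
Moreover, $x-\tau u$ has distance exactly $\tau$ from the complement of $\operatorname{int}\mathcal S^{j_0}$. Points obtained from different values $\tau,\tau'$ are thus at least $|\tau-\tau'|$ apart.

Let $\tau$ range over a grid of small step $\gamma$. Any $\gamma$-separated set of $K$ pairs $(x,u)$ yields at least $cK/\gamma$ points of $\mathbb B(R_0)$ that are $c\gamma$-separated. Comparing volumes gives $K\le C\gamma^{-(n-1)}$.

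Take $\gamma^2=e^{-(\chi+3\delta)P}$. By the pigeonhole principle, there is a subfamily $\mathcal M$ with a common node $j_0$, whose pairs $(x_0,u_0)$ lie within $\gamma$ of the pair $(\bar x,\bar u)$ of one member, and with
$$|\mathcal M|\ge c\,\gamma^{n-1}e^{(s\chi-\delta)P}. \tag{9}$$

**Step 4: all members can be steered to $\bar x$.** For a member of $\mathcal M$, inequality (8) at $(\bar x,\bar u)$ gives $2r\langle u_0,\bar x-x_0\rangle\le(1+2r)\gamma^2$. Put $\tau=(1+3/r)\gamma^2$ and
$$o=\bar x-x_0-\tau a+ru_0,$$
with $a$ from (2). For large $P$ we have $\tau\|a\|\le\gamma$, and so
$$\|o\|^2\le r^2+(1+2r)\gamma^2-2r\tau+4\gamma^2\le r^2 .$$
Fix $1\le k\le P$, let $\pi=\omega|k$, and put $y_k=x_k+\tau A_\pi^{-1}a$. By (2), $\|y_k-x_k\|\le Ce^{-2\delta P}\le\eta$ for large $P$. Also,
$$\bar x=A_\pi y_k+\sum_{l=1}^kA_{\pi|l-1}v_{b_l}+o+\sum_{l=2}^kA_{\pi|l-1}ru_{l-1}.$$
Consequently,
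$$y_k\in\zeta+\mathcal Y_\pi,\qquad\zeta:=A_\pi^{-1}\Big(\bar x-\sum_{l=1}^kA_{\pi|l-1}v_{b_l}\Big).$$
The vector $\zeta$ depends only on the $k$-block of the member, and $\|\zeta\|\le2R_0\beta^{-P}$. Every point of $\zeta+\mathcal Y_\pi$ can be driven along $\pi$ to $\bar x\notin\operatorname{int}\mathcal S^{j_0}$. Invariance and invertibility give
$$(\zeta+\mathcal Y_\pi)\cap\operatorname{int}\mathcal S^{j_k}=\emptyset. \tag{10}$$

**Step 5: each block has few continuations.** Consider the members of $\mathcal M$ with a given $k$-block and a given node $j_k$. Use the test $(j_k,\pi,\zeta')$, where $\|\zeta'-\zeta\|\le\eta$, and take $P$ so large that $\eta\le r$. By (7) and (10), every function of this test satisfies $f(v)\le-(r-\eta)^2$.

The $k$-th shift of each of these members defines a function (6) with
$$z(v)=x_k-ru_k,\qquad y=y_k+\zeta'-\zeta .$$
Since $\|y-x_k\|\le2\eta$, its value is at least $-(r+2\eta)^2$. This is within $9r\eta\le\eta$ of the supremum. Its gradient is within $4G\eta$ of $2rg$, where $g$ is the sensitivity of the shifted selection.

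Suppose that these shifted selections had more than $\Pi(L)$ distinct $L$-blocks. By Lemma 3, for large $P$, some $d+1$ of the gradients would span a simplex of volume at least $\theta'$. This contradicts (P1). All lower bounds on $P$ used here are uniform in $k$ and in the block.

Thus each $k$-block occurring in $\mathcal M$, $1\le k\le P$, has at most $|\mathcal V|\Pi(L)\le e^{\delta L}$ extensions to a $(k+L)$-block. The members have distinct $P$-blocks, so $|\mathcal M|\le Ce^{\delta P}$. Comparing with (9) and letting $P\to\infty$ gives
$$\Big(s-\frac{n-1}2\Big)\chi\le\Big(2+\frac{3(n-1)}2\Big)\delta\le2n\delta .$$
Since $\chi\ge\log(1/\rho)$, this contradicts (5). $\blacksquare$

### A.10 Proof of Theorem 3

**Step 1: a reference system.** Choose $0<\lambda<2^{-1/(n-1)}$ and $\delta\in(0,1)$ with
$$\frac{\log2}{(2+6\delta)\log(1/\lambda)}>s. \tag{11}$$
Let $\mathcal D=\prod_{i=1}^{n-1}[-2^{i/(n-1)},2^{i/(n-1)}]$. Its half $\{\xi_{n-1}\ge0\}$ is congruent to $2^{-1/(n-1)}\mathcal D$, so a similarity $\phi_1$ of ratio $\lambda$ maps $\mathcal D$ into the interior of that half. Let $\phi_2$ be $\phi_1$ followed by reflection in $\{\xi_{n-1}=0\}$.

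Write $\phi_\sigma\xi=\lambda O_\sigma\xi+b_\sigma$ with $O_\sigma$ orthogonal. The attractor $\mathcal X$ of these two maps is the union of the mirror images $\mathcal X_\sigma=\phi_\sigma\mathcal X$. For large $\Lambda$, put
$$A_\sigma=\begin{bmatrix}\lambda O_\sigma&0\\-\lambda b_\sigma^\top O_\sigma&\lambda^2\end{bmatrix},\quad q_\sigma=\Big(b_\sigma,\,(1-\lambda^2)\Lambda-\tfrac12\|b_\sigma\|^2\Big),\quad\mathcal W_\sigma=\operatorname{conv}\big(\mathbb B(1)\cup\{q_\sigma\}\big).$$
With $\hat\xi=(\xi,\Lambda-\frac12\|\xi\|^2)$, direct calculation gives
$$A_\sigma\hat\xi+q_\sigma=\widehat{\phi_\sigma\xi},\qquad A_\sigma^{-\top}(\xi,1)=\lambda^{-2}(\phi_\sigma\xi,1).$$
A product $A_\pi$ has the same form as $A_\sigma$, with ratio $\lambda^{|\pi|}$ and translation in $\mathcal D$. Thus $\|A_\pi\|=O(\lambda^{|\pi|})$ and $\|A_\pi^{-1}\|=O(\lambda^{-2|\pi|})$.

Let $\mathcal S_\sigma=\mathcal R(\sigma,\mathcal S)$. Write the disturbances generating $x\in\mathcal S_\sigma$ as $(1-t_k)q_{\sigma_k}+t_ko_k$, with $t_k\in[0,1]$ and $o_k\in\mathbb B(1)$. Then, for some $\zeta\in\mathcal X_\sigma$,
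$$x=\hat\zeta-(0,T)+O\Big(\sum_kt_k\lambda^k\Big),\qquad T=(1-\lambda^2)\Lambda\sum_kt_k\lambda^{2k-2},$$
with constants independent of $\Lambda$. Since $t_k\le\min\{1,CT\lambda^{-2k}/\Lambda\}$, the error term is $O(\sqrt{T/\Lambda})$.

If $x$ maximizes $(\xi,1)$ over $\mathcal S_\sigma$, with $\xi\in\mathcal D$, comparison with $\hat\zeta\in\mathcal S_\sigma$ gives $T=O(1/\Lambda)$. Therefore $x=\hat\zeta+O(1/\Lambda)$, and
$$H(\mathcal S_\sigma,(\xi,1))=\Lambda+\tfrac12\|\xi\|^2-\tfrac12\operatorname{dist}(\xi,\mathcal X_\sigma)^2+O(1/\Lambda).$$
By symmetry, points of $\phi_\sigma\mathcal D$ are strictly closer to $\mathcal X_\sigma$ than to $\mathcal X_{3-\sigma}$.

**Step 2: the open set.** Fix $\Lambda$ large, and let $\mathcal L$ be the set of positive multiples of $\mathcal D\times\{1\}$. All systems in a neighbourhood $\mathcal U$ of the reference system have the following properties.

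(a) $A_\sigma^{-\top}\mathcal L\subseteq\mathcal L$, and $H(\mathcal S_\sigma,p)\ge H(\mathcal S_{3-\sigma},p)+c\|p\|$ for $p\in A_\sigma^{-\top}\mathcal L$.

(b) For $p\in\mathcal L$, the faces of $\mathcal S_1$ and $\mathcal S_2$ in direction $p$ are disjoint.

(c) For $p\in\mathcal L$, $y\perp p$ and $|\pi|=l$,
$$\|A_\pi^{-1}\|\le C\lambda^{-(2+\delta)l},\quad\|A_\pi^{-\top}p\|\ge c\lambda^{-(2-\delta)l}\|p\|,\quad\|A_\pi y\|\ge c\lambda^{(1+\delta)l}\|y\|.$$

Properties (a) and (b) follow from Step 1, continuity and compactness. The first bound in (c) follows by submultiplicativity from a strict bound at one large length. For the other two, measure $p$ by its last coordinate and $y$ by the norm of its first $n-1$ coordinates. These quantities are comparable to $\|p\|$ and $\|y\|$. In the reference system, the step $(p,y)\mapsto(A_\sigma^{-\top}p,A_\sigma y)$ multiplies them by exactly $\lambda^{-2}$ and $\lambda$. In nearby systems the factors are uniformly close to these, and orthogonality is preserved.

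**Step 3: every word is needed.** Take a system in $\mathcal U$ whose disturbance sets are finite intersections of balls. Such systems are dense in $\mathcal U$. If $w$ maximizes $p$ over $\mathcal W_\sigma$, then
$$\langle p,w-w'\rangle\ge c\|p\|\,\|w-w'\|^2\qquad(w'\in\mathcal W_\sigma). \tag{12}$$
By (a) and connectedness, some unit vector $p\in\mathcal L$ satisfies $H(\mathcal S_1,p)=H(\mathcal S_2,p)$. By (b), the face of $\mathcal S$ in direction $p$ is disconnected. So there is $y\in\mathcal C\setminus\mathcal S$ with $\langle p,y\rangle=H(\mathcal S,p)$.

Let $|\pi|=P$ and $\epsilon\le\lambda^{(2+6\delta)P}$. Put $p_P=p$ and $p_{k-1}=A_{\sigma_k}^{-\top}p_k$, and let $w_k$ maximize $p_{k-1}$ over $\mathcal W_{\sigma_k}$. By (a), the point
$$x=A_\pi y+\sum_{k=1}^PA_{\pi|k-1}w_k\in\mathcal R(\pi,\mathcal C)$$
satisfies $\langle p_0,x\rangle=H(\mathcal S,p_0)$.

Suppose that $\pi\notin\mathcal T_\epsilon$. Then some $x'\in\mathcal S$ has $\|x-x'\|\le R_0\epsilon$, and (c) gives
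$$\Delta:=\langle p_0,x-x'\rangle\le C\lambda^{5\delta P}.$$
If a past generating $x'$ first differed from $\pi$ in position $k\le P$, then (a) and (c) would give $\Delta\ge c$. For large $P$ this is impossible. Hence $x'=A_\pi y'+\sum_kA_{\pi|k-1}w_k'$ with $y'\in\mathcal S$ and $w'_k\in\mathcal W_{\sigma_k}$, and
$$\Delta=\langle p,y-y'\rangle+\sum_k\langle p_{k-1},w_k-w'_k\rangle$$
is a sum of nonnegative terms.

Let $l=P-k+1$. The component of $w_k-w_k'$ along $p_{k-1}$ has norm at most $C\Delta\lambda^{(2-\delta)l}$. By (12), the orthogonal component has norm at most $C\sqrt\Delta\,\lambda^{(1-\delta/2)l}$. The preimage of the latter under $A_{\sigma_k}\cdots A_{\sigma_P}$ is orthogonal to $p$. The first and third bounds in (c) now give
$$\|(A_{\sigma_k}\cdots A_{\sigma_P})^{-1}(w_k-w'_k)\|\le C\Delta\lambda^{-2\delta l}+C\sqrt\Delta\,\lambda^{-3\delta l/2}\le C\lambda^{\delta P}.$$
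Also $\|A_\pi^{-1}(x-x')\|\le C\lambda^{5\delta P}$. Summing, $\|y-y'\|\le CP\lambda^{\delta P}$, which for large $P$ contradicts $\operatorname{dist}(y,\mathcal S)>0$.

So all $2^P$ words of length $P$ lie in $\mathcal T_\epsilon$, and $m(\epsilon)\ge2^P$. Take the largest $P$ with $\epsilon\le\lambda^{(2+6\delta)P}$ and use (11). The last assertion of the theorem follows from Proposition 1, because every open and dense set meets a dense subset of $\mathcal U$. $\blacksquare$
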